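\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mF}{\mathcal F}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\mL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{The Complexity of Normalized Equilibria\\ for the Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The computation of normalized equilibria (NoEs) is studied for selfish receivers on a real multi-antenna Gaussian broadcast channel with dirty paper coding in a fixed order, receiver 1 being encoded last. For three receivers under a joint covariance constraint, the complexity is determined for every fixed vector $(r_1,r_2,r_3)$ of positive rational weights. If $r_1\le 4r_2$, an $\epsilon$-approximate NoE can be found in time polynomial in the input length and $\log(1/\epsilon)$, and every aligned channel has a unique NoE. If $r_1>4r_2$, the problem is PPAD-complete, even for aligned channels and inverse-polynomial $\epsilon$, and the number of NoEs can be exponential in the number of antennas. When the number of receivers is part of the input, the problem is PPAD-complete even for \textit{equal} weights and \textit{single-antenna} receivers, under either a covariance constraint or per-antenna power constraints.
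\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a multiple-input multiple-output Gaussian \textbf{broadcast channel} whose $K$ receivers compete for the resources of a transmitter that uses dirty paper coding (DPC). \textit{We ask when this competition has a single equilibrium, and when an equilibrium can be computed efficiently.} The answers decide whether a game model can be used to predict or to set the operating point of a downlink.

The game is due to Yerramalli, Jain and Mitra \cite{YJM12}. Each receiver chooses the covariance of its own signal to maximize its own rate, and the covariances share a constraint. The solution concept is Rosen's normalized equilibrium (NoE) \cite{Rosen65}, which depends on a vector $\underline r$ of positive weights. It is shown in \cite{YJM12} that an NoE always exists. With the trace inequalities of \cite{BJL,FL}, it is also shown to be unique on aligned and degraded channels if $r_1\ge\dots\ge r_K$, or if $K=2$ and $r_2\le4r_1$. Two problems are left open there: uniqueness for other channels, and computation. The sequel \cite{YJM13} concerns the sum power constraint, and we return to it in Section \ref{sec:discussion}.

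Finding equilibria of general concave games is complete for the class PPAD \cite{Pap94,PVZ}, and so is as hard as finding Brouwer fixed points. In exchange markets, non-monotone demand is known to lead to the same hardness \cite{CPY}. Those reductions design the utilities or add many traders. The broadcast game leaves much less room. Its utilities are fixed, and after normalization an aligned three-receiver instance consists of three noise covariance matrices. DPC also makes the interference one-directional, so that the responses to a given price are found in a single pass of waterfilling. To our knowledge, no hardness result was known for this game.

Our contributions are as follows. (1) For three receivers under a covariance constraint and $r_1\le4r_2$, we prove that aligned channels have a unique NoE, and (2) we approximate an NoE of any channel in polynomial time. (3) For every fixed rational weight vector with $r_1>4r_2$, we prove that the same problem is PPAD-complete and that an aligned channel can have exponentially many NoEs. Uniqueness and tractability therefore fail at the same ratio of weights, unless PPAD is solvable in polynomial time. (4) For an unbounded number of single-antenna receivers, under a covariance constraint or per-antenna constraints, we prove PPAD-completeness and non-uniqueness for equal weights.

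Section \ref{sec:model} gives the model and the computational preliminaries. Section \ref{sec:three} treats three receivers, Section \ref{sec:equal} treats equal weights, and Section \ref{sec:conclusions} concludes.

\section{Signal Model and Preliminaries}
\label{sec:model}
All channels and covariances are real. We write $\ip XY=\Tr(X^TY)$, and $\|\cdot\|$ is the Frobenius norm.

\subsection{Broadcast channel model}
The transmitter has $t$ antennas and sends $\underline x=\sum_k\underline x_k$, with independent $\underline x_k\sim\mathcal N(0,Q_k)$. Receiver $k$ observes $H_k\underline x$ in Gaussian noise of covariance $N_k\succ0$. Put $\Sigma_k=Q_1+\dots+Q_k$. With DPC in the order $(K,\dots,1)$, the utility of receiver $k$ is \cite{YJM12,WSS}
\begin{equation}
v_k(Q)=\log\frac{|N_k+H_k\Sigma_kH_k^T|}{|N_k+H_k\Sigma_{k-1}H_k^T|}.
\end{equation}
The channel is \textit{aligned} if every $H_k=I$. The feasible set $\mF$ consists of the tuples $Q_1,\dots,Q_K\succeq0$ that satisfy either a \textit{covariance constraint} $\Sigma_K\preceq S$, where $S\succ0$, or the \textit{per-antenna constraints} $(\Sigma_K)_{jj}\le1$, $1\le j\le t$.

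\subsection{Normalized equilibria and their approximation}
\begin{mydef}
Let $f(P,Q)=\sum_kr_kv_k(P_k,Q_{-k})$. A point $Q\in\mF$ is an \textbf{$\epsilon$-NoE} if $f(P,Q)\le f(Q,Q)+\epsilon$ for all $P\in\mF$. An NoE is a $0$-NoE.
\end{mydef}
The computational problem is to find a rational $\epsilon$-NoE, given rational data and $0<\epsilon\le1$ in binary. We call a positive number \textit{moderate} if it is at most exponential in a polynomial of the input length. Since $\mF$ is convex and contains an explicit ball, feasible points can be rounded to nearby rational feasible points. We do this without further comment.

Define the pseudo-gradient and the \textit{gap} by
\begin{equation}
g_k(Q)=r_kH_k^T(N_k+H_k\Sigma_kH_k^T)^{-1}H_k,\qquad
\gamma(Q)=\max_{P\in\mF}\sum_k\ip{g_k(Q)}{P_k-Q_k}.
\end{equation}
Put $\Phi_k=H_k^TN_k^{-1}H_k$ and $\chi=(\operatorname{diam}\mF)^2\max_kr_k\|\Phi_k\|^2$. The second derivative of $\tau\mapsto f(Q+\tau(P-Q),Q)$ lies in $[-\chi,0]$. Concavity and the choice $\tau=\sqrt\epsilon$ give, respectively,
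\begin{equation}
\gamma(Q)\le\epsilon\ \Longrightarrow\ Q\text{ is an $\epsilon$-NoE}\ \Longrightarrow\ \gamma(Q)\le(1+\chi)\sqrt\epsilon .
\label{e:gap}
\end{equation}
We may therefore work with the gap. Since $g_k=r_k(I+\Phi_k\Sigma_k)^{-1}\Phi_k$, replacing $\Phi_k$ by $\Phi_k'\succeq0$ changes $g_k$ by
\begin{equation}
r_k(I+\Phi_k'\Sigma_k)^{-1}(\Phi_k'-\Phi_k)(I+\Sigma_k\Phi_k)^{-1}.
\label{e:perturb}
\end{equation}
Here $(I+\Phi_k\Sigma_k)^{-1}=I-g_k\Sigma_k/r_k$ has operator norm at most $1+\|\Phi_k\|\|\Sigma_k\|$, so the gap is stable under small changes of the channel.

\begin{lemma}
\label{l:member}
Finding an $\epsilon$-NoE is in PPAD.
\end{lemma}
\begin{IEEEproof}
On a box containing $\mF$, consider the map $X\mapsto\proj_\mF(Q+g(Q))$, where $Q=\proj_\mF X$. It has a moderate Lipschitz constant, and the ellipsoid method evaluates it to any number of bits in polynomial time. Interpolation on a fine grid reduces finding a point that it moves by at most $\xi$ to the Brouwer problem, which is in PPAD \cite{Pap94}. At such a point the projection inequality gives $\gamma(Q)\le\xi(\operatorname{diam}\mF+\|g(Q)\|)$.
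\end{IEEEproof}

\subsection{Threshold games}
A \textit{threshold game} $(A,b)$ consists of a matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal and a vector $b\in[-2,2]^n$. We say that $z\in[0,1]^n$ \textit{solves} it if, for every $i$,
\begin{equation}
(Az)_i>b_i+\delta\ \Rightarrow\ z_i\le\delta,\qquad (Az)_i<b_i-\delta\ \Rightarrow\ z_i\ge1-\delta .
\label{e:threshold}
\end{equation}
Papadimitriou and Peng \cite[Theorem 4.7]{PP} proved that finding a solution is PPAD-hard for some constant $\delta>0$, even when all $b_i$ equal one number in $(0,1)$. Fix such a $\delta\le1/10$.

In the hardness proofs, \textit{$O(\cdot)$ hides factors polynomial in $n$}, whose coefficients may depend on the fixed weights. For matrices it refers to the norm. The parameter $\eta$ is the reciprocal of a sufficiently large integer polynomial in $n$, and the hidden factors do not depend on $\eta$.

\begin{mydef}
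A class of broadcast games \textbf{simulates} threshold games if for every $(A,b)$ it contains a game $\mG(A,b)$ with the following properties.
\begin{enumerate}
\item The dimensions, $K$, $\operatorname{diam}\mF$ and the norms of $H_k,N_k,N_k^{-1}$ are polynomial in $n$. The set $\mF$ and the $H_k$ have rational data independent of $b$, and the $N_k$ are continuous in $b$. For rational $b$, all data can be computed to any precision in polynomial time.
\item There are an inverse polynomial $\gamma_0$ and a polynomial-time linear map $z:\mF\to[0,1]^n$, both independent of $b$, such that $z(Q)$ solves $(A,b)$ whenever $\gamma(Q)\le\gamma_0$.
\end{enumerate}
\end{mydef}

\begin{lemma}
\label{l:sim}
If a class simulates threshold games, then finding an $\epsilon$-NoE of rational approximations of the games $\mG(A,b)$ is PPAD-hard for inverse-polynomial $\epsilon$. Moreover, for each even $n$, the NoEs of some $\mG(A,b)$ form at least $2^{n/2}$ connected components.
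\end{lemma}
\begin{IEEEproof}
Hardness follows from (\ref{e:gap}) and (\ref{e:perturb}), after rounding the $N_k$ so that the gap changes by at most $\gamma_0/2$.

For the second claim, let $A$ be the adjacency matrix of a perfect matching. Let $z^*\in\{0,1\}^n$ select one vertex of each pair, and let $\hat z$ be the projection of $z$ on the box $\|z-z^*\|_\infty\le\delta$. Set $b(z)=\frac12\mathbf 1+A(z-\hat z)$. Let $\tilde g(Q)$ be the pseudo-gradient of $\mG(A,b(z(Q)))$ at $Q$. By Brouwer's theorem, $Q=\proj_\mF(Q+\tilde g(Q))$ for some $Q$. This $Q$ is an NoE of $\mG(A,b(z))$, where $z=z(Q)$.

Now $Az-b(z)=A\hat z-\frac12\mathbf 1$. Its $i$th entry exceeds $\delta$ if $z_i^*=0$ and is below $-\delta$ if $z_i^*=1$. By (\ref{e:threshold}), $z=\hat z$, so $Q$ is an NoE of $\mG(A,\frac12\mathbf 1)$. No solution of $(A,\frac12\mathbf 1)$ has a coordinate equal to $1/4$, since its partner would be at least $1-\delta$ and would force it to be at most $\delta$. Hence different choices of $z^*$ give different components.
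\end{IEEEproof}

\section{The Broadcast Channel Game with Three Receivers}
\label{sec:three}
Throughout this section $K=3$ and the constraint is $\Sigma_3\preceq S$.

\subsection{Uniqueness of normalized equilibrium points}
The proofs in \cite{YJM12} rest on monotonicity of $g$ as a function of the covariances. We use monotonicity of the covariances as a function of the \textit{price}, that is, of the Lagrange multiplier $D$ of the shared constraint. Let the channel be aligned and let $D\succ0$. The conditions
\begin{equation}
Q_k\succeq0,\qquad g_k(Q)\preceq D,\qquad \ip{D-g_k(Q)}{Q_k}=0
\label{e:kkt}
\end{equation}
say that $Q_k$ maximizes the strictly concave function $r_kv_k-\ip D{Q_k}$. They determine $Q_1$ and then $Q_2$ by waterfilling:
\begin{equation}
Q_k(D)=D^{-1/2}\big[r_kI-D^{1/2}(N_k+\Sigma_{k-1}(D))D^{1/2}\big]_+D^{-1/2}.
\label{e:demand}
\end{equation}
Here $[\cdot]_+$ is the projection on the positive semi-definite cone (cf.\ \cite{SPB}). In particular, $Q_k(D)$ is locally Lipschitz. Put $F(D)=S-\Sigma_2(D)$.

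\begin{lemma}
\label{l:mono}
If $r_1\le4r_2$, then $\ip{F(D')-F(D)}{D'-D}\ge0$ for all $D,D'\succ0$. Equality implies $Q_k(D)=Q_k(D')$ for $k=1,2$.
\end{lemma}
\begin{IEEEproof}
Move the price along the segment from $D$ to $D'$, and consider an interior point at which $Q_1$ and $Q_2$ are differentiable. A fixed change of transmit coordinates preserves (\ref{e:kkt}) and $\ip{\dot D}{\dot\Sigma_2}$, so we may assume that the price at this point is $I$. Put $w=-\dot D$.

By (\ref{e:demand}), $R_k=N_k+\Sigma_k-r_kD^{-1}$ satisfies $R_k\succeq0$ and $Q_kDR_k=0$ along the segment. At the chosen point, take an orthonormal basis in which $Q_k=\diag(q_i)$ and $R_k=\diag(\rho_i)$. Then $q_i\rho_i=0$ and $q_i<r_k$. Differentiating $Q_kDR_k=0$ gives
\[
(q_i+\rho_j)(\dot Q_k)_{ij}=q_i\big((r_k+\rho_j)w_{ij}-(\dot\Sigma_{k-1})_{ij}\big).
\]
If $q_i=q_j=0$ then $(\dot Q_k)_{ij}=0$, because $Q_k\succeq0$ on both sides of the point. If $q_i>0$ then
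\[
0\le\frac{q_i}{q_i+\rho_j}\le\frac{q_i(r_k+\rho_j)}{r_k(q_i+\rho_j)}\le1 .
\]
Hence $\dot Q_k=r_k\Lambda_kw-\Pi_k\dot\Sigma_{k-1}$, where $\Pi_k$ and $\Lambda_k$ are self-adjoint operators on symmetric matrices with $0\preceq\Pi_k\preceq\Lambda_k\preceq\mathrm{Id}$. With $x=\Lambda_1w$ and $u=\Pi_2w$,
\begin{align*}
\ip w{\dot\Sigma_2}&=r_1\ip wx+r_2\ip w{\Lambda_2w}-r_1\ip xu\\
&=r_1\ip{w-x}x+r_2\ip{w-u}u+r_2\ip w{(\Lambda_2-\Pi_2)w}
+r_1\|x-\tfrac u2\|^2+(r_2-\tfrac{r_1}4)\|u\|^2 .
\end{align*}
All five terms are nonnegative. If they all vanish, then $u=2x$, and the first two give $\ip wx=\|x\|^2$ and $\ip wx=2\|x\|^2$. Thus $x=u=0$, and the third gives $\Lambda_2w=0$. So $\dot Q_1=\dot Q_2=0$. Integration along the segment proves both claims.
\end{IEEEproof}

\begin{prop}
\label{p:unique}
If $r_1\le4r_2$, every aligned three-receiver channel with a covariance constraint has exactly one NoE.
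\end{prop}
\begin{IEEEproof}
An NoE exists \cite{YJM12}. By the Karush-Kuhn-Tucker conditions, each NoE satisfies (\ref{e:kkt}) for some $D$ with $\ip D{S-\Sigma_3}=0$. Since $D\succeq g_3\succ0$, we have $\Sigma_3=S$. Thus $g_3$ equals the constant $C=r_3(N_3+S)^{-1}$, and $Q=(Q_1(D),Q_2(D),F(D))$, where
\begin{equation}
D\succeq C,\qquad F(D)\succeq0,\qquad\ip{D-C}{F(D)}=0 .
\label{e:clear}
\end{equation}
Two solutions of (\ref{e:clear}) satisfy $\ip{F(D')-F(D)}{D'-D}\le0$. By Lemma \ref{l:mono} they give the same $Q$.
\end{IEEEproof}

\subsection{Computation of normalized equilibrium points}
\begin{prop}
\label{p:alg}
If $r_1\le4r_2$, an $\epsilon$-NoE of any three-receiver channel with a covariance constraint can be found in time polynomial in the length of the data and $\log(1/\epsilon)$.
\end{prop}
\begin{IEEEproof}
By (\ref{e:perturb}) we may add a small multiple of $I$ to each $\Phi_k$. The game is then that of an aligned channel with $N_k=\Phi_k^{-1}$. Put $a=(r_1+r_2)t$ and
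\[
\mD=\{D\succeq C:\ \ip{D-C}S\le a+1\}.
\]
By (\ref{e:demand}), $\ip D{\Sigma_2(D)}\le a$. Hence a solution $D^*$ of (\ref{e:clear}) lies in $\mD$, and Lemma \ref{l:mono} gives $\ip{F(D)}{D-D^*}\ge0$ on $\mD$. On this set $F$ is moderately bounded, has a moderate Lipschitz constant $L\ge1$, and can be evaluated to any precision.

We run the ellipsoid method with the extra-gradient cut of Anagnostides et al.\ \cite{AFSZ}; see also \cite{NOR}. A center outside $\mD$ is separated from $\mD$. At a center $D\in\mD$, let $D^+=\proj_\mD(D-F(D)/(2L))$. The projection inequality gives $\ip{F(D)}{D-D^+}\ge2L\|D-D^+\|^2$, and therefore
\[
\ip{F(D^+)}{D-D^*}\ge\ip{F(D^+)}{D-D^+}\ge L\|D-D^+\|^2 .
\]
If $\|D-D^+\|\ge\xi$, the cut through $D$ with normal $F(D^+)$ keeps a ball about $D^*$ whose radius is $\xi^2$ divided by a moderate number. This margin also absorbs rounding. The set $\mD$ has moderate diameter and inverse-moderate inradius, so the volume bound limits the number of cuts to a polynomial in the input length and $\log(1/\xi)$. We thus reach a center with $\|D-D^+\|\le2\xi$. It satisfies $\ip{F(D)}{D-D'}\le\xi'$ for all $D'\in\mD$, where $\xi'$ is a moderate multiple of $\xi$. We take $\xi'\le1/2$.

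Put $Z=D-C$, and let $\theta\ge0$ be the least number with $F(D)\succeq-\theta S$. Minimizing over $D'$ gives
\[
\max\{\ip SZ-a,\ -\theta\ip SZ\}\le\ip{F(D)}Z\le\xi'-\theta(a+1).
\]
Hence $\ip SZ\le a+\xi'$, and then $\theta\le2\xi'$. By (\ref{e:kkt}), the tuple $\tilde Q=(Q_1(D),Q_2(D),F(D))$ satisfies $\sum_k\ip{g_k(\tilde Q)}{P_k-\tilde Q_k}\le\ip{F(D)}Z\le\xi'$ for all $P\in\mF$. The nearby tuple $(Q_1(D),Q_2(D),F(D)+2\xi'S)/(1+2\xi')$ is feasible, and its gap is at most a moderate multiple of $\xi$. Choose $\xi$ to make this at most $\epsilon$.
\end{IEEEproof}

For two receivers the same proofs apply to all positive weights, with $F(D)=S-Q_1(D)$.

\subsection{Hardness and multiplicity above the threshold}
Now let $r_1>4r_2$, and scale the weights so that $r_2=1$. We first encode a threshold game in a variational inequality for one matrix $0\preceq Y\preceq I$ of order $2n$. Its leading term is a Stein map $Y-WYW^T$ (cf.\ \cite{GP}), which confines $Y$ to an $n$-dimensional cube. The threshold game appears in a lower-order term. We then realize this inequality with three receivers.

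Let $\Theta_0=\diag(1,\dots,n)$ and $T_0=\Theta_0+\eta A$. There is a symmetric $M_0=I+\Delta$ with $\Delta=O(\eta)$ such that $M_0T_0$ is symmetric. Indeed, the requirement is the linear equation
\[
\Delta\Theta_0-\Theta_0\Delta=\eta\big(A^T(I+\Delta)-(I+\Delta)A\big).
\]
The left side has entries $(j-i)\Delta_{ij}$. It maps the symmetric matrices with zero diagonal onto the antisymmetric matrices, with an inverse of norm at most one, so the contraction principle gives $\Delta$.

Let $\Theta,T,M$ be the Kronecker products of $\Theta_0,T_0,M_0$ with $I_2$. Write $[z]=\diag(z)\otimes I_2$, and let $\mE$ be the orthogonal projection of symmetric matrices on $\{[z]:z\in\mathbb R^n\}$. Thus $\mE Y=[z]$, where $z_i$ is half the trace of the $i$th diagonal $2\times2$ block of $Y$.

Let $W$ be block diagonal, its $j$th block being the rotation by $j\pi/(n+1)$. Its $2n$ eigenvalues are at least $1/n$ apart. A symmetric $Y^\circ$ with $\mE Y^\circ=0$ has zero diagonal in the complex eigenbasis of $W$. Therefore
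\begin{equation}
2\ip{Y^\circ-WY^\circ W^T}{Y^\circ}=\|Y^\circ-WY^\circ W^T\|^2\ge n^{-2}\|Y^\circ\|^2 .
\label{e:spectral}
\end{equation}
With $\Omega=(I+\eta^4\Theta^2)^{1/2}$, define
\begin{gather*}
G_1=\sqrt{r_1}\,M(I+\eta^2T),\quad G_2=M(I-\eta^2T),\quad E=\sqrt2\,M\Omega W,\quad B=2\eta^6M[b]M,\\
\mL(Y)=r_1^{-1}G_1YG_1+G_2YG_2-EYE^T-B .
\end{gather*}
The choice of $M$ makes $G_1$ and $G_2$ symmetric.

\begin{lemma}
\label{l:interval}
Suppose that $0\preceq Y\preceq I$ and that $\ip{\mL(Y)}{Y-Y'}\le O(\eta^8)$ for all $0\preceq Y'\preceq I$. Then the vector $z$ with $[z]=\mE Y$ solves $(A,b)$.
\end{lemma}
\begin{IEEEproof}
Note that $z\in[0,1]^n$. Put $Y^\circ=Y-[z]$ and $L=\mL(Y)$. Expanding $G_kYG_k^T$ gives $L=2MXM$, where
\[
X=Y+\eta^4TYT^T-\Omega WYW^T\Omega-\eta^6[b].
\]
We have $W[z]W^T=[z]$. Also, the $i$th coordinate of $\mE(T[z]T^T)$ is $i^2z_i+\eta^2(Az)_i$, and that of $\mE(\Omega WYW^T\Omega)$ is $(1+\eta^4i^2)z_i$. Hence
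\begin{equation}
X=Y^\circ-WY^\circ W^T+O(\eta^4),\qquad \mE X=\eta^6[Az-b]+O(\eta^4\|Y^\circ\|).
\label{e:X}
\end{equation}
Take $Y'=[z]$. By (\ref{e:spectral}) and (\ref{e:X}),
\[
(n^{-2}-O(\eta))\|Y^\circ\|^2-O(\eta^4)\|Y^\circ\|\le O(\eta^8).
\]
So $Y^\circ=O(\eta^4)$ and $L=O(\eta^4)$. Since $2X=L+O(\eta\|L\|)$, it follows that, for all $0\preceq Y'\preceq I$,
\begin{equation}
\ip L{[z]-Y'}\le O(\eta^8),\qquad \mE L=2\eta^6[Az-b]+O(\eta^8+\eta\|L\|).
\label{e:EL}
\end{equation}
If $L\ne0$, take $Y'=\frac12(I-L/\|L\|)$ in (\ref{e:EL}). This gives
\[
\tfrac12\|L\|\le O(\eta^8)+|\ip{\mE L}{[z]-I/2}|=O(\eta^6+\eta\|L\|).
\]
Thus $L=O(\eta^6)$, and $\mE L=2\eta^6[Az-b]+O(\eta^7)$. Finally, take $Y'=[z']$ in (\ref{e:EL}) to get $(Az-b)^T(z-z')\le O(\eta)$ for all $z'\in[0,1]^n$. The right side is less than $\delta^2$. Letting $z'$ differ from $z$ in one coordinate, set to $0$ or $1$, yields (\ref{e:threshold}).
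\end{IEEEproof}

\begin{prop}
\label{p:hard}
Fix positive rational weights with $r_1>4r_2$. Finding an $\epsilon$-NoE of a three-receiver channel with a covariance constraint is PPAD-complete. Hardness holds for aligned channels with $S=I$ and with $1/\epsilon$, $\|N_k\|$ and $\|N_k^{-1}\|$ polynomial in $t$. For every $t$ divisible by $8$, the NoEs of some aligned channel form at least $2^{t/8}$ connected components.
\end{prop}
\begin{IEEEproof}
By Lemmas \ref{l:member} and \ref{l:sim}, it suffices to simulate threshold games with $t=4n$.

\textit{The channel.} Put
\[
\Gamma=\begin{bmatrix}G_1&E^T\\E&G_2\end{bmatrix}
=\begin{bmatrix}\sqrt{r_1}\,I&\sqrt2\,W^T\\ \sqrt2\,W&I\end{bmatrix}+O(\eta).
\]
The leading matrix has the eigenvalues of a $2\times2$ matrix with positive trace and determinant $\sqrt{r_1}-2$. Since $r_1>4$, we have $\Gamma\succ0$ and $\Gamma^{-1}=O(1)$. This is the only use of the hypothesis.

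Let $\kappa=\eta^{-16}$. In blocks of order $2n$, let $U=[I\ \ I]^T$, $V=[I\ \ {-I}]^T$, $J_1=\diag(I,0)$ and $J_2=\diag(0,I)$. Define
\begin{gather*}
S=\tfrac14(UU^T+\kappa^2VV^T),\qquad N_k=r_k\Gamma^{-1}(\kappa^7\Gamma+B_k)\Gamma^{-1},\\
B_1=\kappa J_2+\diag(G_2^2-B,0),\qquad B_2=\kappa J_1,\qquad B_3=\kappa UU^T-\Gamma S\Gamma/r_3 .
\end{gather*}
Then $N_k\succ0$ and $U^TSU=I$. On $\mF$, the matrices $c_k=B_k+\Gamma\Sigma_k\Gamma/r_k$ are $O(\kappa^2)$, so
\begin{equation}
\kappa^{14}g_k=\kappa^{14}\,\Gamma(\kappa^7\Gamma+c_k)^{-1}\Gamma=\kappa^7\Gamma-c_k+O(\kappa^{-3}).
\label{e:expand}
\end{equation}
Let $\gamma(Q)\le\kappa^{-15}$, and put $Y=U^TQ_1U$. Then $0\preceq Y\preceq I$. We show that $Y$ satisfies the hypothesis of Lemma \ref{l:interval}.

\textit{The deviations.} Let $Z=S-\Sigma_3$. Giving $Z$ to receiver 3 shows that $\ip{g_3}Z\le\kappa^{-15}$. Hence $Z=O(\kappa^{-8})$ and $c_3=\kappa UU^T+O(\kappa^{-8})$.

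Next, for $0\preceq Y'\preceq I$ and $\theta=\kappa^{-2}$, let
\[
P_1=(1-\theta)\diag(Y',0),\qquad P_2=(1-\theta)\diag(0,I-Y'),\qquad P_3=S-P_1-P_2 .
\]
Every positive semi-definite quadratic form $q$ satisfies $(1-\theta)q(u\pm v)\le q(u)+q(v)/\theta$. At the vector $Uu+Vv$, the form of $P_1+P_2$ is therefore at most $\|u\|^2+\kappa^2\|v\|^2$, which is the form of $S$. So $P\in\mF$.

Write $\phi(Q)=\ip{J_2}{Q_1}+\ip{J_1}{Q_2}+\ip{UU^T}{Q_3}$, and note that $\phi(P)=2n\kappa^{-2}$. Insert $P$ and (\ref{e:expand}) in the definition of the gap. The term $\kappa^7\Gamma$ contributes $\kappa^7\ip\Gamma Z\ge0$, and $\operatorname{diam}\mF=O(\kappa^2)$. We obtain
\begin{equation}
\kappa\phi(Q)+\ip{\diag(G_2^2-B,0)+r_1^{-1}\Gamma Q_1\Gamma}{Q_1-P_1}+\ip{\Gamma\Sigma_2\Gamma}{Q_2-P_2}\le O(\kappa^{-1}).
\label{e:penalty}
\end{equation}

\textit{The form of $Q$.} We have $J_1\preceq2UU^T+2J_2$, and the same with $J_1$ and $J_2$ exchanged. Hence $\Tr Q_k\le4n+3\phi(Q)$ for $k=1,2$. The terms of (\ref{e:penalty}) that are quadratic in $Q$ are nonnegative, so $\kappa\phi(Q)\le O(1+\phi(Q))$. Thus $\phi(Q)=O(\kappa^{-1})$ and $Q_1,Q_2=O(1)$.

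Positive semi-definiteness now bounds the off-diagonal blocks of $Q_1$ and $Q_2$ by $O(\kappa^{-1/2})$. Since $U^TQ_2U=I-Y-U^T(Q_3+Z)U$,
\[
Q_1=\diag(Y,0)+O(\kappa^{-1/2}),\qquad Q_2=\diag(0,I-Y)+O(\kappa^{-1/2}).
\]
Substitute these in (\ref{e:penalty}) and drop $\kappa\phi(Q)\ge0$:
\[
\ip{G_2^2-B+r_1^{-1}G_1YG_1-EYE^T-G_2(I-Y)G_2}{Y-Y'}\le O(\kappa^{-1/2})=O(\eta^8).
\]
The first argument is $\mL(Y)$, so Lemma \ref{l:interval} applies. Finally, congruence of all $Q_k$ and $N_k$ by $S^{-1/2}$ preserves the utilities and the gap, and makes $S=I$.
\end{IEEEproof}

Hardness extends, for general channels, to any fixed $K\ge3$ and fixed rational weights with $r_i>4r_j$ for some $i<j<K$. Use receivers $i,j,K$ as above and set $H_k=0$ for the others. Let $Z$ be $S$ minus the three active covariances. The first deviation again gives $Z=O(\kappa^{-8})$. The other receivers then change each $c_k$ by $O(\kappa^{-8})$, and (\ref{e:penalty}) is unaffected.

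\section{The Broadcast Channel Game with Equal Weights}
\label{sec:equal}
\subsection{Hardness and multiplicity for single-antenna receivers}
Equal weights make all receivers pay the same price, and the previous construction is not available. We use a different effect. When many receivers use one antenna, they share its power almost proportionally. Power taken by receivers of higher index then \textit{lowers} the interference seen by those of lower index. A large group can therefore be made to follow a few of its members, which amplifies small signals.

\begin{prop}
\label{p:equal}
Let all weights equal one, let every receiver have one antenna, and let $K$ and $t$ be part of the input. Under the constraint $\Sigma_K\preceq I$, and also under per-antenna constraints, finding an $\epsilon$-NoE is PPAD-complete, even for inverse-polynomial $\epsilon$. In both cases, for each even $n$, the NoEs of some channel with $K$ and $t$ polynomial in $n$ form at least $2^{n/2}$ connected components.
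\end{prop}
\begin{IEEEproof}
We simulate threshold games. We use only that $\Sigma_K$ has diagonal entries at most one, and that all tuples $P_k\succeq0$ with $\sum_kP_k\preceq I$ are feasible. This covers both constraints.

\textit{The channel.} Put $\beta=\eta^4$, $m=\eta^{-25}$, $\mu=\eta^{-28}$ and $d_i=\sum_jA_{ij}$. The first $n$ antennas are called \textit{wires} and the others \textit{cells}. Each receiver $k$ is attached to one cell $c(k)$ and to at most one wire, and $H_k=h_k^T$. A receiver on wire $i$ has a threshold $\theta_k$, and
\[
h_k=e_i+\beta e_{c(k)},\qquad N_k=\eta^{-2}+\theta_k/\mu ,
\]
where the $e_j$ are the standard basis vectors. A receiver on no wire is called a \textit{rival}, and has $h_k=\beta e_{c(k)}$ and $N_k=\eta^{-2}+1$. In order of increasing index, wire $i$ carries the following receivers.
\begin{enumerate}
\item There are $\mu$ \textit{background} receivers with $\theta_k=0$, each alone on its cell.
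\item For each $j$ with $A_{ji}=1$, there are $m$ \textit{sensors} for $j$, with thresholds $l/\eta$, $l=1,\dots,m$.
\item There is a \textit{team} of $m/\eta$ receivers. The member followed by exactly $l$ other members has threshold $(d_i-b_i)m+l/2$. Each member shares its cell with a rival of its own.
\item For each $j$ with $A_{ij}=1$, there are $m$ \textit{actuators} with $\theta_k=0$. The $l$th shares its cell with the $l$th sensor for $i$ on wire $j$.
\end{enumerate}
No other cells are shared, and the order is otherwise arbitrary.

Let $\gamma(Q)\le\eta^2$. Let $x_k$ and $y_k$ be the diagonal entries of $Q_k$ at its cell and at its wire, with $y_k=0$ for rivals. The pair $(x,y)$ is \textit{admissible}: it is nonnegative, $y$ vanishes on rivals, $x$ sums to at most one on each cell, and $y$ sums to at most one on each wire. Let $z_i$ be the average of $x_k$ over the team of wire $i$. We prove that $z$ solves $(A,b)$.

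\textit{Reduction to powers.} We have $g_k=\eta^2p_kh_kh_k^T$, where
\[
p_k=\frac{\eta^{-2}}{N_k+h_k^T\Sigma_kh_k}=1+O(\eta^2).
\]
Hold these numbers fixed and put $\Psi(x,y)=\beta^2\sum_kp_kx_k+2\beta\sum_kp_k\sqrt{x_ky_k}$. We claim that
\begin{equation}
\Psi(x,y)\ge\Psi(x',y')-O(1)\quad\text{for every admissible }(x',y').
\label{e:Psi}
\end{equation}
First, $h_k^TQ_kh_k\le(\sqrt{y_k}+\beta\sqrt{x_k})^2$, so $\sum_kp_kh_k^TQ_kh_k\le\Psi(x,y)+2n$.

To build a deviation, let $U$ have one row per cell and one column per receiver, with $\sqrt{x'_k}$ at $(c(k),k)$ and zeros elsewhere. Define $V$ in the same way from the wires and $y'$. Both matrices have orthogonal rows of norm at most one. Let $\Pi$ project on the row space of $V$, and let $u_k$ be the $k$th column of $V$ stacked on $U(I-\Pi)$. The tuple $P_k=u_ku_k^T$ is feasible, since
\[
\textstyle\sum_kP_k=\diag\big(VV^T,\,U(I-\Pi)U^T\big)\preceq I .
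\]
With $a_k=\sqrt{y_k'}+\beta\sqrt{x_k'}$, we have $h_k^Tu_k=a_k-\beta(U\Pi)_{c(k),k}$. Hence
\[
\textstyle\sum_kp_kh_k^TP_kh_k\ge\Psi(x',y')-2\beta\ip{U'}{U\Pi},
\]
where $U'$ has $p_ka_k$ at $(c(k),k)$ and zeros elsewhere. Each cell has at most two receivers, so $U'$ has operator norm at most $6$. Since $U\Pi$ is a contraction of rank at most $n$, the last inner product is at most $6n$. The bound $\gamma(Q)\le\eta^2$ now gives (\ref{e:Psi}).

\textit{Allocation of the cells.} In (\ref{e:Psi}), let $x'$ give each cell to a receiver with the largest $p_k$ on it, and let $y'=0$. A wire has at most $2\mu$ receivers, so $\sum_k\sqrt{x_ky_k}=O(\sqrt\mu)$ by Cauchy-Schwarz. Thus
\begin{equation}
\sum_{\text{cells }c}\Big(\max_{k\text{ on }c}p_k-\sum_{k\text{ on }c}p_kx_k\Big)=O(\sqrt\mu/\beta)=O(\eta^7m),
\label{e:cells}
\end{equation}
and every term is nonnegative. In particular, $1-x_k$ sums to $O(\eta^7m)$ over the background receivers. There are only $O(\eta^2\mu)$ other receivers, so
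\[
\sigma_i:=\sum_{k\text{ on wire }i}p_k^2x_k=\mu(1+O(\eta^2)).
\]

\textit{Allocation of the wires.} Now take $x'=x$, and $y_k'=p_k^2x_k/\sigma_i$ on wire $i$. Then
\[
\Psi(x,y')-\Psi(x,y)=2\beta\sum_i\sqrt{\sigma_i}\Big(1-\sum_{k\text{ on }i}\sqrt{y_ky_k'}\Big)
\ge\beta\sum_i\sqrt{\sigma_i}\sum_{k\text{ on }i}\big(\sqrt{y_k}-\sqrt{y'_k}\big)^2 .
\]
As $\beta\sqrt\mu=\eta^{-10}$, (\ref{e:Psi}) and Cauchy-Schwarz give $\sum_k|y_k-y_k'|=O(\eta^5)$.

Let $k$ be a receiver on wire $i$ that is not a background receiver. In this paragraph, sums over $j$ run over the receivers on that wire. The entry $(\Sigma_k)_{ii}$ lies between $\sum_{j\le k}y_j$ and $1-\sum_{j>k}y_j$. Only $O(\eta^2\mu)$ receivers on the wire follow $k$, so both bounds equal $1-\mu^{-1}\sum_{j>k}x_j+O(\eta^4)$. Define the \textit{score} $s_k=\sum_{j>k}x_j-\theta_k$, and give rivals the score zero. All entries of $\Sigma_k$ have modulus at most one. Hence every receiver on a shared cell satisfies
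\begin{equation}
N_k+h_k^T\Sigma_kh_k=\eta^{-2}+1-s_k/\mu+O(\eta^4).
\label{e:score}
\end{equation}

Call $k$ a \textit{winner} if it shares a cell with $k'$ and $s_k-s_{k'}\ge\sqrt\eta\,m$. Since $m/\mu=\eta^3$, (\ref{e:score}) then gives $p_k-p_{k'}\ge\eta^6$. This cell contributes at least $(p_k-p_{k'})(1-x_k)$ to (\ref{e:cells}). Therefore
\begin{equation}
\sum_{\text{winners }k}x_{k'}\ \le\sum_{\text{winners }k}(1-x_k)=O(\eta m).
\label{e:winners}
\end{equation}

\textit{The threshold conditions.} Let $A_{ij}=1$. The $l$th sensor for $i$ on wire $j$ has score $(z_jm-l)/\eta+O(m)$, and its actuator has score $O(m)$. Apart from $O(\eta m)$ values of $l$, the sensor is a winner if $l<z_jm$ and the actuator is a winner if $l>z_jm$. By (\ref{e:winners}), $x$ sums to $(1-z_j)m+O(\eta m)$ over these $m$ actuators.

Denote by $(l)$ the member of team $i$ that is followed by $l$ other members. Its score is therefore
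\[
s_{(l)}=\sum_{l'<l}\big(x_{(l')}-\tfrac12\big)+\big(b_i-(Az)_i\big)m+O(\eta m).
\]
Suppose that $(Az)_i<b_i-\delta$. If all members $(l')$ with $l'<l$ are winners, then (\ref{e:winners}) gives $s_{(l)}\ge\delta m-O(\eta m)\ge\sqrt\eta\,m$, with an error bound independent of $l$. By induction the whole team consists of winners, and (\ref{e:winners}) gives $z_i\ge1-O(\eta^2)$. If $(Az)_i>b_i+\delta$, the same induction shows that all the rivals of the team are winners, and $z_i=O(\eta^2)$. This proves (\ref{e:threshold}). Lemmas \ref{l:member} and \ref{l:sim} complete the proof.
\end{IEEEproof}

\subsection{Discussion}
\label{sec:discussion}
The hardness disappears if either the constraint or the encoder is changed to the alternative considered in \cite{YJM12}. With DPC and a sum power constraint, the price is a multiple of $I$. The total power in (\ref{e:demand}) is Lipschitz in the reciprocal of that multiple, so bisection finds an approximate NoE. With linear precoding and a covariance constraint, the pseudo-gradient depends only on $\Sigma_K$ and is positive semi-definite. Fixing it at $\Sigma_K=S$ and maximizing $\sum_k\ip{g_k}{Q_k}$ subject to $\Sigma_K=S$ is a semidefinite program, and its solutions are NoEs.

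Our results also show that the hypothesis $N_1\preceq\dots\preceq N_K$ cannot be dropped from the uniqueness result of \cite{YJM12}. For example, the weights $(5,1,1)$ are non-increasing and fall under Proposition \ref{p:hard}.

Proposition 3 of the preprint \cite{YJM13} asserts that $\sum_k\ip{g_k(Q)-g_k(Q')}{Q_k'-Q_k}\ge0$ for every channel when the weights are non-increasing. It is stated for a sum power constraint, but each of our feasible sets lies inside a set of that kind. The inequality would make the set of NoEs convex, so Propositions \ref{p:hard} and \ref{p:equal} show that it does not hold in general. Its proof treats $H_k\Sigma_kH_k^T$ as $\sum_{i\le k}H_iQ_iH_i^T$, which is not valid when the channel matrices differ. We make no claim about uniqueness under the sum power constraint itself.

\section{Conclusions}
\label{sec:conclusions}
For three receivers with DPC and a covariance constraint, the ratio $r_1/r_2=4$ is the exact boundary between polynomial-time computation and PPAD-completeness. It is also the exact boundary for uniqueness of the NoE on all aligned channels. With an unbounded number of receivers, hardness and multiplicity persist for equal weights and single-antenna receivers, including under per-antenna constraints. In the hard cases no protocol, distributed or centralized, can always reach an accurate equilibrium with polynomial total computation, unless PPAD is solvable in polynomial time. These are worst-case statements, and the reductions use polynomials of large degree. We have not classified all weight vectors for a fixed $K\ge4$, or decided whether equal weights are hard for some fixed number of receivers.

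\end{document}
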